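# Can sigmoid GNNs be verified? Undecidability, and an algorithm for almost all weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** The satisfiability problem for a Graph Neural Network (GNN) asks whether the network accepts some vertex of some graph. Its decidability is well understood for piecewise linear and for eventually constant activation functions, but not for the smooth ones in common use. We prove that it is undecidable for the sigmoid, tanh, softplus, GELU, SiLU, ELU and every bounded non-constant Pfaffian function. This holds for one fixed architecture with rational weights, three iterations and no global readout, even when the output is promised to be negative everywhere or larger than 1 somewhere. It holds on undirected graphs, and also on directed graphs, where the problem is decidable for ReLU. We then show that, for sigmoid-like activations on directed graphs, the hard instances are exceptional: outside a null set of weights, one algorithm computes the supremum of the output over all graphs to any accuracy. Both proofs rest on the saturation of neurons at vertices of large degree.

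## 1 Introduction

A Graph Neural Network (GNN) is trained on finitely many graphs, but can be applied to graphs of any size. A guarantee on its behavior must therefore cover infinitely many inputs. The basic form of this task is the *satisfiability problem*: given a GNN, does it accept some vertex of some graph? If acceptance encodes an unwanted behavior, a negative answer is a proof of safety.

Sälzer & Lange (2023) showed that output reachability is undecidable for ReLU GNNs that classify whole graphs, and decidable for vertex classifiers on graphs of bounded degree. Without a degree bound, the most complete results are due to Benedikt et al. (2024; 2026a). They classify the problem for eventually constant and for piecewise linear activations (Table 1). Nunn et al. (2024) independently treated the clipped ReLU with integer weights. Later work considers quantized arithmetic (Sälzer et al., 2025), restricted global readout (Benedikt et al., 2026b) and lower bounds in bounded degree (Sälzer, 2026).

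| Activation | Directed graphs | Undirected graphs |
|---|---|---|
| Clipped ReLU | PSPACE-complete | PSPACE-complete |
| Eventually constant, $\mathbb Q\to\mathbb Q$ | decidable | decidable |
| ReLU, piecewise linear | NEXP-complete | undecidable |
| **Sigmoid, tanh, GELU, …** | **undecidable** | **undecidable** |

*Table 1: Satisfiability of GNNs with rational weights and no global readout. On directed graphs, aggregation is over out-neighbors. The first three rows are from Benedikt et al. (2026a). The last is proved here.*

This classification leaves out the standard smooth activations. To our knowledge, neither decidability nor undecidability was known for any of them. For feedforward sigmoid networks, verification reduces to the theory of the real exponential field (Isac et al., 2023), which is decidable under Schanuel's conjecture. That reduction does not handle a quantifier over all graphs.

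The known undecidability proofs do not transfer either, since they rely on exact Boolean and arithmetic tests. Khalife & Tonelli-Cueto (2024) identified the obstacle. On trees of depth two with large degrees, a sigmoid GNN *saturates*: each signal splits into a main term and a vanishing remainder. They concluded that such GNNs cannot uniformly express even simple queries of graded modal logic, all of which clipped ReLU GNNs can express (Barceló et al., 2020). On graphs of bounded degree, they recovered these queries by iterating a small network with superattracting fixed points. One might expect this weakness to make sigmoid GNNs easier to verify.

**Main contributions.** First, we show that satisfiability is undecidable for a class of activations containing all those named in the abstract. We use the saturated trees of Khalife and Tonelli-Cueto, but we cancel the main term and compute with the remainder. On such small signals a smooth network evaluates polynomials almost exactly. Their superattracting iteration supplies a penalty that dominates the remaining error on every graph. Second, for bounded activations with limits at $\pm\infty$, we give an algorithm that verifies GNNs on directed graphs. It never gives a wrong answer, and it halts for almost all weights.

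Section 2 fixes the definitions and Section 3 states the results. Sections 4 and 5 describe the two arguments, and Section 6 discusses their limits. Complete proofs are in the appendices.

## 2 Preliminaries

**Notations.** We write $[n]=\{1,\dots,n\}$ and $\mathbb N=\{0,1,\dots\}$. A *graph* $G=(V,E,\lambda)$ is finite, directed and loopless, with a coloring $\lambda$ of its vertices by $\ell$ colors. The set of out-neighbors of $v$ is $\mathcal N(v)$. The graph is *undirected* if $E$ is symmetric. We write $f\asymp g$ if $cg\le f\le Cg$ for constants $c,C>0$. For a set $S$ of vectors, $\langle S\rangle$ is the set of finite sums of elements of $S$, allowing repetitions and the empty sum.

**Definition 2.1 (Neural network).** A *neural network (NN) of depth* $L\ge1$ with activation $\sigma$ is a map $T_L\circ\sigma\circ T_{L-1}\circ\dots\circ\sigma\circ T_0$, where the $T_i$ are affine and $\sigma$ acts on each coordinate. Its *weights* are the coefficients of the $T_i$, including the biases. It is *rational* if all its weights are rational.

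Depths add under composition. Tuples and linear combinations of NNs of depth $L$ have depth $L$.

**Definition 2.2 (GNN).** A *GNN with $T$ iterations* is a sequence of NNs $\mathsf{comb}_t:\mathbb R^{d_t}\times\mathbb R^{d_t}\to\mathbb R^{d_{t+1}}$, for $0\le t<T$, with $d_0=\ell$ and $d_T=1$. On a graph it computes
$$\xi^0(v)=e_{\lambda(v)},\qquad \xi^{t+1}(v)=\mathsf{comb}_t\Big(\xi^t(v),\sum_{w\in\mathcal N(v)}\xi^t(w)\Big),$$
where $e_1,\dots,e_\ell$ are the canonical vectors. Its *output* at $v$ is $\xi^T(v)$. Its *architecture* is the list of all depths and widths.

**Definition 2.3 (Satisfiability and value).** A GNN is *satisfiable* over a class of graphs if its output is at least $1/2$ at some vertex of some graph in the class. Its *value* is the supremum of its output over all vertices of all graphs.

**Definition 2.4 (Tail).** Let $\sigma:\mathbb R\to\mathbb R$ be continuous, and $C^\infty$ outside a finite set. Put
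$$\tau(x):=\sigma(x+1)-2\sigma(x)+\sigma(x-1).$$
We say that $\sigma$ *has a tail* if $\tau(x)\to0$ as $x\to\pm\infty$, and $\tau(n)\ne0$ for infinitely many integers $n$.

*Remark 2.1.* ReLU and $\mathrm{CReLU}(x)=\min\{\max\{x,0\},1\}$ satisfy every requirement except the last.

A function on $\mathbb R$ is *Pfaffian* if it is a polynomial in $x,f_1,\dots,f_r$, where the $f_i$ are analytic and each $f_i'$ is a polynomial in $x,f_1,\dots,f_i$.

**Proposition 2.1.** *Every bounded non-constant Pfaffian function has a tail. In particular, the sigmoid $1/(1+e^{-x})$, $\tanh$ and $\arctan$ have one. So do softplus, SiLU, GELU and ELU.*

## 3 Statement of the contributions

Our point of comparison is the following theorem. Its authors use layers of the form $\sigma(Ax+By+c)$, and they allow loops and arbitrary sets of colors at a vertex.

**Theorem 3.1** (Benedikt et al., 2026a). *For rational GNNs with computable, eventually constant activations $\mathbb Q\to\mathbb Q$, satisfiability is decidable over directed graphs and over undirected graphs. For ReLU, it is NEXP-complete over directed graphs and undecidable over undirected graphs.*

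### 3.1 Impossibility of Verification

**Theorem 3.2.** *Let $\sigma$ have a tail, and let $\mathcal A$ be a recursively enumerable set of positive integers. There are GNNs $\mathcal G_a$, for $a\ge1$, with activation $\sigma$, three iterations and a common architecture, such that:*

1. *each weight of $\mathcal G_a$ is a fixed affine function of $a$ with rational coefficients;*
2. *if $a\notin\mathcal A$, the output of $\mathcal G_a$ is negative at every vertex of every graph;*
3. *if $a\in\mathcal A$, the output exceeds $1$ at the root of some undirected tree of depth $3$, and at the root of some tree of depth $3$ directed away from its root.*

**Corollary 3.3.** *Let $\sigma$ have a tail. For rational GNNs with activation $\sigma$ and a suitable fixed architecture, the following hold over directed graphs and over undirected graphs.*

1. *Satisfiability is undecidable.*
2. *No algorithm approximates the supremum of the output within a fixed additive error.*
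3. *If $\sigma$ is computable, no computable function of a satisfiable GNN bounds the order of the smallest graph that satisfies it.*

No number-theoretic conjecture is assumed. For the sigmoid and $\tanh$, undecidability also holds under the exact conventions of Theorem 3.1 (Remark B.1).

### 3.2 Almost-Everywhere Verification

**Definition 3.1 (Saturating).** An activation $\sigma$ is *saturating* if it extends to a computable function on $[-\infty,\infty]$. This means that $x\mapsto\sigma(x/(1-|x|))$ extends to a computable, hence continuous, real function on $[-1,1]$.

The sigmoid, $\tanh$, $\arctan$ and CReLU are saturating. Below, real weights are given by an oracle that returns rational approximations of any requested accuracy.

**Theorem 3.4.** *Let $\sigma$ be saturating. There is an algorithm that takes a GNN with activation $\sigma$ and real weights, together with a rational $\eta>0$, and has the following properties.*

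1. *Whenever it halts, it returns an interval of length at most $\eta$ that contains the value of the GNN.*
2. *For each architecture, there is a Lebesgue null set of weights outside which it halts for every $\eta$.*

**Corollary 3.5.** *Let $\sigma$ be saturating. There is a procedure for satisfiability over directed graphs that never errs and, for each architecture, halts for almost all weights. Moreover, the value is continuous at almost every weight vector.*

Thus an arbitrarily small Gaussian perturbation of any sigmoid GNN produces, with probability one, a network that can be verified over all directed graphs.

## 4 GNNs with a Tail: Impossibility

We outline the proof of Theorem 3.2; the details are in Appendix B. Most of the work takes place in the first two iterations.

**Proposition 4.1.** *Let $\sigma$ and $\mathcal A$ be as in Theorem 3.2. There are GNNs with two iterations, a common architecture and weights as in item 1 of that theorem, with the following property. If $a\notin\mathcal A$, then $\xi^2\le0$ on all graphs. If $a\in\mathcal A$, then $\xi^2$ takes arbitrarily small positive values at roots of trees of depth $2$, both directed and undirected.*

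In particular, satisfiability with a strict threshold is already undecidable for two iterations.

We use the Davis–Putnam–Robinson–Matiyasevich theorem (Matiyasevich, 1993). It provides $p\in\mathbb Z[X_0,\dots,X_k]$ such that
$$a\in\mathcal A\iff p(a,m_1,\dots,m_k)=0\ \text{ for some }m\in\mathbb N^k.\tag{1}$$

The colors will be $0,1,\dots,k$ and one more, called *blank*. A candidate solution $m$ is encoded by a tree $\mathcal T[m,n]$. Its root is blank, and has one child of color $0$ and $m_i$ children of color $i$ for each $i\in[k]$. Every child $w$ carries as many blank leaves as are needed to make $|\mathcal N(w)|=n$.

As $n$ grows, the children saturate. The second difference $\tau(n)$ removes the main term of $\sigma(n)$ and leaves a small unit $\varepsilon=\tau(n)^2$. The root then receives approximately $(\varepsilon,m_1\varepsilon,\dots,m_k\varepsilon)$, up to a constant factor. This vector determines $m$, yet it can be arbitrarily close to the origin. Near the origin, NNs can evaluate homogeneous polynomials by the classical method of finite differences (see Pinkus, 1999). Kilian & Siegelmann (1996) also stored unbounded information in small signals, in their work on recurrent sigmoid networks.

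**Lemma 4.2.** *Let $\sigma$ have a tail. Let $Q$ be a homogeneous polynomial of degree $h\ge1$ with rational coefficients, and let $K>h$ and $L\ge1$ be integers. There are a bounded rational NN $N$ of depth $L$ and reals $\kappa,C>0$ such that*
$$|N(y)-\kappa Q(y)|\le C\|y\|^K\quad\text{for all }y.$$

The main task is to rule out false solutions on all other graphs. There are two difficulties.

First, the children may have different degrees, so their signals need not add up to an integer multiple of $\varepsilon$. Three moments suffice to control this, however many children there are. Penalizing non-integrality is an idea that goes back to Richardson (1968), who used the sine function for it.

**Lemma 4.3.** *For every $p\in\mathbb Z[X_0,\dots,X_k]$ there is an integer polynomial $\Phi$ in variables $M_{i,j}$, for $0\le i\le k$ and $j\in[3]$, with the following property. Let $\mathcal X_0,\dots,\mathcal X_k$ be finite multisets of non-negative reals. Put $M_{i,j}=\sum_{x\in\mathcal X_i}x^j$, and let $m_i$ be the number of elements of $\mathcal X_i$ larger than $1/2$.*

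1. *If $\Phi(M)>0$, then $p(m_0,\dots,m_k)=0$.*
2. *If all elements equal $1$ and $p(m_0,\dots,m_k)=0$, then $\Phi(M)=1$.*

Second, the error in Lemma 4.2 could make a non-positive quantity appear positive. We therefore subtract a penalty. It must exceed the error at every scale, and yet be negligible against the signal of a true solution. As in Khalife & Tonelli-Cueto (2024, Section 5), we iterate a network at a fixed point where its derivative vanishes. Each layer then doubles the order of vanishing.

**Lemma 4.4.** *Let $\sigma$ have a tail. For each $L\ge2$ there is a rational NN $\beta_L$ of depth $L$ such that, on all of $\mathbb R$,*
$$\beta_L(x)\asymp\min\{|x|,1\}^{2^{L-1}}.$$

These lemmas give Proposition 4.1. The third iteration sums $\xi^2$ over many copies of the tree. A small positive number can be accumulated in this way, while a sum of non-positive numbers stays non-positive. This produces the gap in Theorem 3.2.

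## 5 Towards verification for generic weights

The construction above depends on exact cancellations between weights. For generic weights, saturation makes the set of reachable embeddings stable enough to be computed. Let $\sigma$ be saturating, and write
$$\mathsf{comb}_t(x,y)=F_t\big(\sigma(A_tx+B_ty+c_t)\big)+b_{t+1},\qquad B_t\in\mathbb R^{k_t\times d_t}.$$
Here $b_{t+1}$ is the bias of the last affine map, and $F_t$ collects the remaining layers.

The *history* of a vertex up to time $t$ is $h^t(v)=(\xi^0(v),\dots,\xi^t(v))$. Let $H_t$ be the closure of the set of all such histories, over all graphs. It is compact because $\sigma$ is bounded. Put
$$\mathbf B_t=\mathrm{diag}(B_0,\dots,B_t),\qquad \Omega_t=[-\infty,\infty]^{k_0+\dots+k_t}.$$
For a color $\lambda$ and $z=(z_0,\dots,z_t)\in\Omega_t$, define $\Gamma_t(\lambda,z)=(x_0,\dots,x_{t+1})$ by
$$x_0=e_\lambda,\qquad x_{s+1}=F_s\big(\sigma(A_sx_s+z_s+c_s)\big)+b_{s+1}.$$
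Since $\sigma$ is saturating, $\Gamma_t$ is continuous on the compact set $[\ell]\times\Omega_t$. By construction,
$$h^{t+1}(v)=\Gamma_t\Big(\lambda(v),\ \mathbf B_t\sum_{w\in\mathcal N(v)}h^t(w)\Big).$$

Every finite sum of histories occurs on the right-hand side. Indeed, take a disjoint union of graphs and add a vertex with an edge to one chosen vertex in each. The old histories do not change. By continuity and compactness,
$$H_{t+1}=\Gamma_t([\ell]\times Z_t),\quad\text{where $Z_t$ is the closure of $\mathbf B_t\langle H_t\rangle$ in $\Omega_t$.}\tag{2}$$

Like Benedikt et al. (2026a), we over-approximate the reachable embeddings one iteration at a time. Their sets are finite, whereas we can only enclose $H_t$ with some error. A sum with many terms amplifies that error without bound. This is harmless in coordinates where the sum drifts to infinity. In the other coordinates, we ask that the exact sums already be dense, so that errors cannot reach anything new.

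Let $W_t=\mathbb R^{k_0}\times\operatorname{im}B_1\times\dots\times\operatorname{im}B_t$, and let $\pi_I$ be the projection onto a set $I$ of coordinates.

**Definition 5.1 (Generic weights).** The weights are *generic* if, for every $t<T$:

- (a) any set of at most $d_t$ rows of $B_t$ is linearly independent;
- (b) for every set $I$ of coordinates of $\Omega_t$, if $0\in\operatorname{conv}(\pi_I\mathbf B_tH_t)$, then $\langle\pi_I\mathbf B_tH_t\rangle$ is dense in $\pi_IW_t$.

**Proposition 5.1.** *For every architecture, almost all weights are generic.*

**Proposition 5.2.** *Assume that the weights are generic. Fix $t<T$ and let $\delta_n\to0$. Let $y_n$ be a sum of finitely many vectors, each within distance $\delta_n$ of $H_t$. Let $z_n$ be real vectors whose blocks satisfy*
$$\|z_{n,s}-B_sy_{n,s}\|_\infty\le\delta_n\|y_{n,s}\|_1\qquad(0\le s\le t).$$
*If $z_n\to z$ in $\Omega_t$, then $z\in Z_t$.*

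The algorithm of Theorem 3.4 encloses each $H_t$ in a finite union of boxes, and propagates the enclosures through (2) by mixed-integer linear programming. Proposition 5.2 shows that they converge. Deducing decidability from stability under small errors is a familiar principle for hybrid systems (Fränzle, 1999; Asarin & Bouajjani, 2001). The work here lies in proving stability for sums of unbounded length, which is done in Appendix C.

## 6 Discussion and open questions

Activations that are uniformly close can behave very differently in verification. The sigmoid is a uniform limit of rational piecewise linear, eventually constant functions. Satisfiability is decidable for each of them, but undecidable for the sigmoid, even with a gap.

Our results have three limitations. Theorem 3.2 concerns exact real arithmetic, and its witnesses use signals that a fixed-precision implementation would lose. Theorem 3.4 gives no bound on the running time. Finally, Theorem 3.4 concerns directed graphs. Its upper bound is also valid on undirected graphs, but need not be tight there: the history of a child then depends on its parent, and (2) can fail.

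We do not know whether verification is possible for almost all weights on undirected graphs, or with unbounded activations such as GELU. We also do not know whether the gap in Theorem 3.2 requires three iterations.

## A Facts about Activations with a Tail

*Proof of Proposition 2.1.* For large $|x|$ we have
$$\tau(x)=\int_{-1}^1(1-|t|)\,\sigma''(x+t)\,dt.$$
Hence, if $\sigma''$ has no zero on some half-line, then $\tau(n)\neq0$ for infinitely many integers $n$.

Let $\sigma$ be bounded, non-constant and Pfaffian. Then $\sigma'$ and $\sigma''$ are Pfaffian and not identically zero, so each has finitely many zeros (Khovanskiĭ, 1991). In particular, $\sigma$ is monotone near $\pm\infty$ and has finite limits there. Thus $\tau\to0$, and $\sigma$ has a tail.

For the other four functions, let $s$ be the sigmoid and $\varphi$ the standard Gaussian density. The second derivatives are:

- $s'(x)$ for softplus, $\ln(1+e^x)$;
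- $s'(x)\,(2+x(1-2s(x)))$ for SiLU, $xs(x)$;
- $(2-x^2)\varphi(x)$ for GELU, $x\int_{-\infty}^x\varphi$;
- $e^x$ on $x<0$ and $0$ on $x>0$ for ELU, which equals $e^x-1$ and $x$ on these half-lines.

Each tends to $0$ at $\pm\infty$ and has no zero on some half-line. ∎

Networks with activation $x\mapsto\sigma(-x)$ become networks with activation $\sigma$ after changes of sign. So, in Appendices A and B, we may assume that $\tau(n)\ne0$ for infinitely many *positive* integers $n$.

The function $\tau$ is a bounded rational NN of depth $1$. It is smooth on some half-line $(x_0,\infty)$. It is not a polynomial there, because it tends to $0$ without vanishing identically. Therefore, for each $h\geq1$, there is a rational $z>x_0$ with $\tau^{(h)}(z)\ne0$.

*Proof of Lemma 4.2.* Choose such a $z$. Solving a Vandermonde system gives rationals $\alpha_1,\dots,\alpha_K$ such that $\sum_i\alpha_ii^j$ equals $1$ for $j=h$, and $0$ for the other $j\in\{0,\dots,K-1\}$. By Taylor's theorem,
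$$\sum_{i=1}^K\alpha_i\,\tau(z+ix)=\frac{\tau^{(h)}(z)}{h!}\,x^h+O(|x|^K)\qquad(x\to0).$$
By polarization, $Q$ is a rational linear combination of $h$-th powers of rational linear forms. Take the same combination of the networks above, and change its sign if necessary. This gives a bounded rational NN of depth $1$ equal to $\kappa Q(y)+O(\|y\|^K)$ near $0$, with $\kappa>0$.

The case $Q(x)=x$ gives a bounded network $\iota(x)=\kappa'x+O(|x|^K)$ with $\kappa'>0$. Composing with $L-1$ copies of $\iota$ raises the depth to $L$ and multiplies $\kappa$ by $(\kappa')^{L-1}$. The estimate extends from a neighborhood of $0$ to all $y$, because the network is bounded and $h<K$. ∎

*Proof of Lemma 4.4.* Let $N(x)=\kappa x^2+O(|x|^3)$ be a network of depth $1$ from Lemma 4.2. For a small rational $\delta>0$, the network $q(x)=N(\delta x)$ satisfies $cx^2\le q(x)\le x^2/2$ on $[-1,1]$, for some $c>0$. By induction, its $j$-th iterate satisfies
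$$q^{\circ j}(x)\asymp|x|^{2^j}\quad\text{on }[-1,1],\qquad j\geq1.$$

Fix a rational $\rho>0$ with $2\rho\sup|\tau|\le1$. Let $Z$ be the set of rationals near which $\tau$ is smooth. For $z\in Z$, put
$$\psi_z(x)=\rho\,\big(\tau(z+x)-\tau(z)\big).$$
This is a rational NN of depth $1$, in which the constant $\tau(z)$ is computed by neurons with zero input weight. It takes values in $[-1,1]$, is $O(|x|)$ near $0$, and extends continuously to $[-\infty,\infty]$.

Choose $z_0\in Z$ with $\tau'(z_0)\ne0$. Then $|\psi_{z_0}(x)|\asymp|x|$ on an open interval $J$ around $0$. For each $x\in[-\infty,\infty]\setminus J$, some $z\in Z$ has $\psi_z(x)\ne0$. Otherwise, by density of $Z$, the function $\tau$ would be periodic or zero, and a periodic function with limit $0$ is zero.

By compactness, there are $z_1,\dots,z_r\in Z$ such that the $\psi_{z_i}$ have no common zero on $[-\infty,\infty]\setminus J$. Hence $\max_{0\le i\le r}|\psi_{z_i}(x)|\asymp\min\{|x|,1\}$. The network
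$$\beta_L=\sum_{i=0}^rq^{\circ(L-1)}\circ\psi_{z_i}$$
has the required depth and bounds. ∎

## B Proof of Theorem 3.2 and Corollary 3.3

*Proof of Lemma 4.3.* Put $X=(M_{0,1},\dots,M_{k,1})$, $m=(m_0,\dots,m_k)$, $R=1+\sum_iM_{i,1}$, and
$$D=\sum_i(M_{i,1}-2M_{i,2}+M_{i,3})=\sum_i\sum_{x\in\mathcal X_i}x(x-1)^2.$$
Every $x\ge0$ satisfies $|x-\mathbf 1_{x>1/2}|\le2x|x-1|$. Summing over all elements and applying the Cauchy–Schwarz inequality gives
$$\|X-m\|_1\le2\sqrt{RD}.$$
Since $m_i\le2M_{i,1}$, both $X$ and $m$ lie in $[0,2R]^{k+1}$. On this box, the partial derivatives of $p$ are bounded by $cR^e$, for positive integers $c,e$ that depend only on $p$. Hence $|p(X)-p(m)|\le2cR^e\sqrt{RD}$, and so
$$p(m)^2\le2p(X)^2+8c^2R^{2e+1}D.$$
Define
$$\Phi:=1-2p(X)^2-8c^2R^{2e+1}D.$$
If $\Phi(M)>0$, then $p(m)^2<1$, so the integer $p(m)$ is zero. If all elements equal $1$, then $X=m$ and $D=0$, which gives the second claim. ∎

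*Proof of Proposition 4.1.* Take $p$ from (1) and $\Phi$ from Lemma 4.3. Put $\nu=\deg\Phi+1$ and
$$\Psi(r,y):=(r_1r_2r_3)^\nu\,\Phi\big((y_{i,j}/r_j)_{i,j}\big).$$
This is a homogeneous integer polynomial of degree $3\nu$, divisible by $r_1r_2r_3$. Choose $L$ with $K:=2^{L-1}>6\nu$. Lemma 4.2 gives bounded rational NNs $N_1,N_2,N_3$ of depth $2$ and $N_\Psi$ of depth $L$, and constants $\kappa_j,\kappa>0$, such that
$$|N_j(u)-\kappa_ju^{2j}|\le C|u|^{2K},\qquad|N_\Psi(r,y)-\kappa\Psi(r,y)|\le C\|(r,y)\|^K.\tag{3}$$
In particular, $N_j(0)=0$. The constants $\kappa_j$ may be irrational, but they will cancel in the ratios $y_{i,j}/r_j$.

**First iteration.** Let $\chi_i(w)\in\{0,1\}$ indicate that $w$ has color $i$. Let $n(w)=|\mathcal N(w)|$, and let $n_0(w)$ count the vertices of color $0$ in $\mathcal N(w)$. These quantities are linear in the inputs of $\mathsf{comb}_0$. For $0\le i\le k$, one hidden layer computes
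$$u_i(w):=\sigma\big(n(w)+\chi_i(w)\big)-2\sigma\big(n(w)\big)+\sigma\big(n(w)-\chi_i(w)\big)=\chi_i(w)\,\tau(n(w)).$$
The coordinates of $\xi^1(w)$ are
$$f_{i,j}(w)=N_j(u_i(w)),\qquad f(w)=\sum_{i=0}^k\beta_2(u_i(w)),\qquad g(w)=\beta_3(n_0(w)-1).$$
Each is computed by a rational NN of depth $3$.

**Second iteration.** Fix a vertex $v$. Sums over $w$ range over $\mathcal N(v)$. For $j\in[3]$, put
$$r_j=\sum_wf_{0,j}(w),\qquad y_{0,j}=a\,r_j,\qquad y_{i,j}=\sum_wf_{i,j}(w)\quad(i\in[k]).$$
With a positive integer $\Lambda$ to be chosen below, define
$$\xi^2(v)=N_\Psi(r,y)-\Lambda\Big(\beta_L\Big(a\sum_wf(w)\Big)+\beta_L\big(g(v)\big)\Big).\tag{4}$$
This is a rational NN of depth $L$. The parameter $a$ enters only its first affine map, whose coefficients are affine in $a$.

**Error estimate.** The constants in this step are independent of $a$, of the graph and of $v$. Put
$$S=a\sum_w\sum_{i=0}^ku_i(w)^2.$$
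The $u_i$ are uniformly bounded, so $\beta_2(u_i)\asymp u_i^2$ and $a\sum_wf(w)\asymp S$. By Lemma 4.4, there are $c_1,C_1>0$ such that
$$c_1\min\{S,1\}^K\le\beta_L\Big(a\sum_wf(w)\Big)\le C_1S^K.\tag{5}$$
If $n_0(v)=1$, then $\beta_L(g(v))=0$. Otherwise $|n_0(v)-1|\geq1$, and, after decreasing $c_1$, we have $\beta_L(g(v))\ge c_1$.

Define the ideal inputs by
$$\bar r_j=\kappa_j\sum_wu_0(w)^{2j},\qquad\bar y_{0,j}=a\,\bar r_j,\qquad\bar y_{i,j}=\kappa_j\sum_wu_i(w)^{2j}\quad(i\in[k]).$$
Suppose that $S\le1$. Then all $|u_i(w)|\le1$, so $\|(\bar r,\bar y)\|=O(S)$. Moreover, $a\sum_{w,i}u_i(w)^{2K}\le S^K$, so (3) gives $\|(r,y)-(\bar r,\bar y)\|=O(S^K)$. Now apply the second inequality of (3), and use that $\Psi$ is Lipschitz on bounded sets. We obtain a constant $C_2$ with
$$|N_\Psi(r,y)-\kappa\Psi(\bar r,\bar y)|\le C_2S^K\qquad\text{whenever }S\le1.\tag{6}$$
Choose $\Lambda$ so that $\Lambda c_1\ge\max\{C_2,\sup|N_\Psi|\}$. This choice is independent of $a$.

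**A positive output gives a solution.** Suppose that $\xi^2(v)>0$ in some graph. If $S>1$ or $n_0(v)\ne1$, the penalty in (4) is at least $\sup|N_\Psi|$, which is impossible. So $S\le1$, and $\mathcal N(v)$ contains exactly one vertex $w_0$ of color $0$. By (4), (5) and (6),
$$0<\xi^2(v)\le\kappa\Psi(\bar r,\bar y)+C_2S^K-\Lambda c_1S^K\le\kappa\Psi(\bar r,\bar y).$$
Put $\varepsilon=u_0(w_0)^2$, so that $\bar r_j=\kappa_j\varepsilon^j$. Since $r_1r_2r_3$ divides $\Psi$, we have $\varepsilon>0$.

Let $\mathcal X_0$ consist of $a$ copies of $1$. For $i\in[k]$, let $\mathcal X_i$ be the multiset of the numbers $u_i(w)^2/\varepsilon$, where $w\in\mathcal N(v)$ has color $i$. Then
$$\bar y_{i,j}/\bar r_j=\sum_{x\in\mathcal X_i}x^j\qquad(0\le i\le k,\ j\in[3]).$$
Thus $\Phi$ is positive at these moments. Lemma 4.3 gives $p(a,m_1,\dots,m_k)=0$ with $m_i\in\mathbb N$. Hence $a\in\mathcal A$.

**A solution gives a positive output.** Let $p(a,m)=0$, and let $v$ be the root of $\mathcal T[m,n]$, directed or undirected. Let $n\to\infty$ through integers with $\varepsilon:=\tau(n)^2>0$. Then $n_0(v)=1$ and $S=a(1+\sum_im_i)\,\varepsilon\to0$. All elements of the multisets above equal $1$, so $\Phi=1$ at their moments. By (4), (5) and (6), for fixed $a$ and $m$,
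$$\xi^2(v)=\kappa(\kappa_1\kappa_2\kappa_3)^\nu\varepsilon^{6\nu}+O(\varepsilon^K).$$
As $K>6\nu$, this is eventually positive and tends to $0$. ∎

*Proof of Theorem 3.2.* Choose rationals $z_0$ and $\mu$ with $\mu\tau(z_0)>2$. Then choose an integer $R>0$ such that $|\mu\tau(x)|<1$ for all $x\le z_0-R$. The network
$$\omega(z)=\mu\,\tau\big(z_0+R(z-1)\big)-1$$
is negative on $(-\infty,0]$, and exceeds $1$ on some interval $[1,1+\delta]$ with $\delta>0$. Extend the GNN of Proposition 4.1 by
$$\xi^3(x)=\omega\Big(\sum_{v\in\mathcal N(x)}\xi^2(v)\Big).$$
If $a\notin\mathcal A$, the sum is always non-positive, so $\xi^3<0$.

If $a\in\mathcal A$, take a tree $\mathcal T[m,n]$ whose root $v$ has $\xi^2(v)=\gamma\in(0,\delta)$. Join a new blank root $x$ to the roots of $\lceil1/\gamma\rceil$ copies of this tree. In the directed case, this does not affect the copies. In the undirected case, $x$ becomes a neighbor of each copy of $v$. Since $x$ is blank, $f_{i,j}(x)=f(x)=0$ and $n_0(v)$ is unchanged. The first embeddings of the children of $v$ are also unchanged. So $\xi^2(v)=\gamma$ still holds. The sum at $x$ lies in $[1,1+\delta]$, and $\xi^3(x)>1$. ∎

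*Proof of Corollary 3.3.* Take $\mathcal A$ undecidable. The map $a\mapsto\mathcal G_a$ is computable, since it is specified by finitely many fixed rationals. Also, $\mathcal G_a$ is satisfiable exactly when $a\in\mathcal A$. This proves the first claim. Rescaling the output makes the gap as large as we wish, which proves the second.

For the third, suppose that a computable bound exists. Evaluate $\mathcal G_a$ with error at most $1/8$ on all graphs up to that order. Some computed output exceeds $1/4$ if and only if $a\in\mathcal A$, a contradiction. ∎

*Remark B.1.* The last affine maps of $\mathsf{comb}_0$ and $\mathsf{comb}_1$ have no bias, so they commute with sums over neighbors. Giving each hidden layer its own iteration therefore rewrites $\mathcal G_a$ with a fixed number of layers $\sigma(Ax+By+c)$, followed by an affine map. For the sigmoid and $\tanh$, one more such layer outputs $\sigma(\xi^3)$. This is below $1/2$ when $\xi^3<0$, and above $1/2$ when $\xi^3>1$.

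Moreover, the proof that a positive output gives a solution uses neither the absence of loops nor the uniqueness of colors. For arbitrary sets of colors, read $n(w)$ as the sum of the coordinates of the aggregated input. Hence undecidability holds under the conventions of Theorem 3.1.

## C Proofs for Section 5

We use Dirichlet's simultaneous approximation theorem in the following form. Given reals $\lambda_1,\dots,\lambda_r\ge0$, there are arbitrarily large integers $q$, and $p_1,\dots,p_r\in\mathbb N$, for which all $|p_i-q\lambda_i|$ are as small as desired.

### C.1 Proof of Proposition 5.1

We begin with a standard variant of Kronecker's theorem.

**Lemma C.1.** *Let $S$ be a subset of a finite-dimensional real vector space $U$. Suppose that $0$ is interior to $\operatorname{conv}S$, and that no non-zero linear functional is integer-valued on $S$. Then $\langle S\rangle$ is dense in $U$.*

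*Proof.* For $s\in S$, write $-s=\sum_i\lambda_is_i$ with $\lambda_i\ge0$ and $s_i\in S$. With $q,p_i$ from Dirichlet's theorem,
$$(q-1)s+\sum_ip_is_i=-s+\sum_i(p_i-q\lambda_i)s_i$$
is an element of $\langle S\rangle$ arbitrarily close to $-s$. So the closure of $\langle S\rangle$ is a closed subgroup of $U$. In a suitable basis, every closed subgroup has the form $\mathbb R^i\times\mathbb Z^j\times\{0\}$. If it were proper, some coordinate would be a non-zero functional that is integer-valued on $S$. ∎

*Proof of Proposition 5.1.* Condition (a) fails only on a proper algebraic set.

Condition (b) defines a Borel set of weights. Indeed, there are countably many pairs $(G,v)$, and each history is continuous in the weights. The hypothesis of (b) says that $0$ is a limit of rational convex combinations of projected histories. Its conclusion can be tested on rational combinations of a spanning set of $\pi_IW_t$. We may therefore use Fubini's theorem.

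Let $b_0$ be the first column of $B_0$. As coordinates for $B_0$, use $b_0$ and the differences between the other columns and $b_0$. Fix all parameters other than $b_0,\dots,b_{T-1}$. Put $L_0=\mathrm{id}$ and $L_t=B_t$ for $t\ge1$. Then
$$B_t\xi^t(v)=\phi_t(v)+L_tb_t,\tag{7}$$
where $\phi_t(v)\in\operatorname{im}L_t$ is independent of $b_t,\dots,b_{T-1}$.

We prove by induction on $t$ that (b) holds at time $t$ for almost all $(b_0,\dots,b_t)$. Fix $b_0,\dots,b_{t-1}$ for which it holds at time $t-1$, and fix $I$. Write $\pi_IW_t=U\times U'$, where $U'$ corresponds to the last block. Let $S=\pi_I\mathbf B_tH_t$, and let $S^-$ be its projection to $U$. By compactness, $S^-$ is the corresponding set at time $t-1$. For $t=0$, we take $U=S^-=\{0\}$.

If $0\notin\operatorname{conv}S^-$, then $0\notin\operatorname{conv}S$ and there is nothing to prove. So we may assume that $\langle S^-\rangle$ is dense in $U$. If $U'=\{0\}$, we are done.

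Otherwise, (7) gives
$$S=S_0+(0,\gamma),$$
where the compact set $S_0$ is independent of $b_t$, and $b_t\mapsto\gamma\in U'$ is a linear surjection. It therefore suffices to exclude a null set of $\gamma$. We exclude two such sets.

1. Let $C=\{u'\in U':(0,u')\in\operatorname{conv}S_0\}$. Exclude $\gamma$ if $-\gamma$ is on the boundary of $C$ in $U'$. The boundary of a convex set is null.
2. Suppose that $S_0-S_0$ spans $U\times U'$, and fix $s_0\in S_0$. Only countably many functionals $(f,g)$ on $U\times U'$ are integer-valued on $S_0-S_0$. For each of them with $g\ne0$, exclude all $\gamma$ such that $(f,g)(s_0)+g(\gamma)\in\mathbb Z$. This removes countably many hyperplanes.

Suppose that $\gamma$ is not excluded and that $0\in\operatorname{conv}S$. Then $-\gamma$ is interior to $C$. So $\operatorname{conv}S$ contains $\{0\}\times O$ for some neighborhood $O$ of $0$ in $U'$.

Let $(f,g)$ be a functional that is non-negative on $S$. Then $g\ge0$ on $O$, so $g=0$. Next, $f\ge0$ on the dense set $\langle S^-\rangle$, so $f=0$. Hence $0$ is interior to $\operatorname{conv}S$. In particular, $S_0-S_0=S-S$ spans $U\times U'$.

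Now let $(f,g)$ be integer-valued on $S$. The second exclusion forces $g=0$. Then $f$ is integer-valued on the dense set $\langle S^-\rangle$, so $f=0$. By Lemma C.1, $\langle S\rangle$ is dense in $U\times U'$. There are finitely many sets $I$, so the induction is complete. ∎

### C.2 Proof of Proposition 5.2

*Proof.* Let $N_n$ be the number of summands of $y_n$. We pass to subsequences freely. If $N_n$ is bounded, we may assume that it is constant and that each summand converges to a point of $H_t$. Then $y_n\to y\in\langle H_t\rangle$ and $z=\mathbf B_ty\in Z_t$. Assume from now on that $N_n\to\infty$.

**Step 1: $z$ lies in the closure of $W_t$ in $\Omega_t$.** We argue one block at a time. Block $0$ is unconstrained. Let $s\ge1$. If $y_{n,s}$ has a bounded subsequence, then the block $z_s$ lies in $\operatorname{im}B_s$.

Otherwise, we may assume that $\|y_{n,s}\|_1\to\infty$ and $y_{n,s}/\|y_{n,s}\|_1\to e\ne0$. Then $z_{n,s}/\|y_{n,s}\|_1\to B_se$. Let $J$ be the set of rows of $B_s$ that vanish on $e$. Outside $J$, the coordinates of $z_s$ are infinite, with the signs of $B_se$.

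By (a), we have $|J|<d_s$, and the rows in $J$ are independent. So we can choose $y$ such that $B_sy$ is as close as we wish to $z_s$ on $J$. As $M\to\infty$, the vectors $B_s(y+Me)$ keep these coordinates and converge to $z_s$ outside $J$.

**Step 2: $z$ is a limit of exact sums.** We may assume that $y_n/N_n\to\bar y\in\operatorname{conv}H_t$. Since $\|y_n\|=O(N_n)$, we have $z_n/N_n\to\mathbf B_t\bar y$. Let $I$ be the set of coordinates where $\mathbf B_t\bar y$ vanishes. Outside $I$, the coordinates of $z$ are infinite, with the signs of $\mathbf B_t\bar y$.

We have $0=\pi_I\mathbf B_t\bar y\in\operatorname{conv}(\pi_I\mathbf B_tH_t)$. By (b) and Step 1, there is $y'\in\langle H_t\rangle$ with $\pi_I\mathbf B_ty'$ as close as we wish to $\pi_Iz$.

Write $\bar y$ as a finite convex combination of points of $H_t$. Dirichlet's theorem gives integers $q_j\to\infty$ and $y''_j\in\langle H_t\rangle$ with $y''_j-q_j\bar y\to0$. The points $\mathbf B_t(y'+y''_j)$ belong to $Z_t$. They converge to the point that agrees with $\mathbf B_ty'$ on $I$ and with $z$ outside $I$. Since $Z_t$ is closed, it contains $z$. ∎

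### C.3 Proofs of Theorem 3.4 and Corollary 3.5

*Proof of Theorem 3.4.* The algorithm runs in stages $n=1,2,\dots$

**Stage $n$.** Obtain rational matrices $\tilde B_s$ whose entries are within $1/n$ of those of $B_s$. Cut $[-\infty,\infty]$ into closed intervals at the points of $\frac1n\mathbb Z\cap[-n,n]$. A *cell* of $\Omega_t$ is a product of such intervals.

We construct finite unions $P_0^n,\dots,P_T^n$ of closed bounded rational boxes, starting from $P_0^n=\{e_1,\dots,e_\ell\}$. Given $P_t^n$, keep a cell $C$ of $\Omega_t$ if there are $y\in\langle P_t^n\rangle$ and a real vector $z\in C$ such that
$$\|z_s-\tilde B_sy_s\|_\infty\le\|y_s\|_1/n\qquad(0\le s\le t).\tag{8}$$

This test is decidable. If $P_t^n$ is the union of boxes $[l_j,u_j]$, then $y\in\langle P_t^n\rangle$ exactly when
$$y=\sum_jy^{(j)},\qquad N_jl_j\le y^{(j)}\le N_ju_j,\qquad N_j\in\mathbb N.$$
For each choice of signs of the coordinates of $y$, the test is a mixed-integer linear feasibility problem with rational data. Such problems are decidable (Schrijver, 1986).

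For each kept cell $C$ and each color $\lambda$, compute a rational box containing $\Gamma_t(\lambda,C)$. Choose it so that each side exceeds the range of the corresponding coordinate by at most $1/n$. This is possible because $\Gamma_t$ is computable from the oracle, and the extrema of a computable function on a compact box are computable (Weihrauch, 2000). Let $P_{t+1}^n$ be the union of these boxes.

Let $\overline V_n$ be the maximum of the last coordinate on $P_T^n$. Let $\underline V_n$ be a rational lower bound, accurate to $1/n$, for the largest output on graphs of order at most $n$. If $\overline V_n-\underline V_n\le\eta$, return $[\underline V_n,\overline V_n]$. Otherwise go to the next stage.

**Correctness.** We show by induction that $P_t^n$ contains every history $h^t(v)$. This is clear for $t=0$. Given $v$, take $y=\sum_{w\in\mathcal N(v)}h^t(w)\in\langle P_t^n\rangle$ and $z=\mathbf B_ty$. This pair satisfies (8), so a cell containing $z$ is kept, and $h^{t+1}(v)\in P_{t+1}^n$. Hence, for all weights, the value lies in $[\underline V_n,\overline V_n]$.

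**Termination.** Clearly $\underline V_n$ tends to the value. Assume that the weights are generic. We show by induction on $t$ that
$$\sup_{x\in P_t^n}\operatorname{dist}(x,H_t)\to0\qquad(n\to\infty).\tag{9}$$
This is clear for $t=0$. Assume it for $t$, and take points $x_n\in P_{t+1}^n$ along any subsequence. Each comes from a color $\lambda_n$ and a kept cell, with witnesses $y_n,z_n$ in (8).

The diameters of the cells tend to $0$ in the compact space $\Omega_t$, and $\Gamma_t$ is uniformly continuous. Hence $x_n-\Gamma_t(\lambda_n,z_n)\to0$. After passing to a further subsequence, $\lambda_n=\lambda$ and $z_n\to z$. By (8),
$$\|z_{n,s}-B_sy_{n,s}\|_\infty\le2\|y_{n,s}\|_1/n.$$
Proposition 5.2 and the induction hypothesis give $z\in Z_t$. By (2), the limit $\Gamma_t(\lambda,z)$ of the $x_n$ lies in $H_{t+1}$. This proves (9).

Taking $t=T$ shows that $\overline V_n$ also tends to the value, so the algorithm halts. By Proposition 5.1, this covers almost all weights. ∎

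*Proof of Corollary 3.5.* Run the algorithm with $\eta=1,1/2,1/3,\dots$ until the returned interval excludes $1/2$. The GNN is satisfiable if the interval lies above $1/2$, and unsatisfiable if it lies below. This procedure halts for generic weights whose value is not $1/2$. The value equals the final bias $b_T$ plus a measurable function of the other weights. So it equals $1/2$ only on a null set.

For continuity, fix generic weights and $\eta>0$. Run the algorithm with an oracle whose errors are strictly smaller than requested. The run makes finitely many queries, and the same answers are valid for all weights in a neighborhood. By item 1 of Theorem 3.4, the returned interval contains the value throughout that neighborhood. ∎
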